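\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Rank Lower Bounds for Equilibria of\\
Adaptive Laplacian Regularization in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive and implicit regularization (AIR) adds a Dirichlet energy with learned
Laplacians to deep matrix factorization, with the aim of strengthening its
low-rank bias. We determine how low the rank of an equilibrium can be for the
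best Laplacians of condition number at most $\kappa$ and total strength $\theta$.
Consider an $n\times n$ matrix with bounded rank and entries, whose doubly
centered part has Frobenius norm of order $n$, sampled at a constant rate $p$.
With high probability, every equilibrium has rank at least of order
$k_*=n(1+\theta)/(\kappa+\theta)$. Its distance to the matrices of rank $o(k_*)$,
relative to the norm of the centered data, is at least
$(1-o(1))\sqrt{p(1-p)}/(1-p+p\kappa+\theta)$. For fixed $\kappa$ and $\theta$
this constant is attained for every centered matrix in the class. Examples of
rank three attain the order of $k_*$ whenever $k_*\ge1$. The bounds also hold
for limits of gradient flow, at any depth and under any bounded schedule of such
Laplacians, provided the accumulated regularization is infinite and the factors
converge to a regular point of the product map.
\end{abstract}

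\section{Introduction}
Low rank and self-similarity are two common priors for an incomplete matrix.
Deep matrix factorization (DMF) promotes the first through its training dynamics
\cite{arora}, and the Dirichlet energy of a graph expresses the second. Li, Sun,
Wang and Wang \cite{air} combine them in AIR, which learns a row graph and a
column graph together with the factors. Their Theorem~1 shows that the energy
adds a damping term to the evolution of each singular value. They conclude that
AIR has a stronger low-rank bias than DMF.

We ask how far this conclusion can be pushed by learning better graphs. To cover
every parameterization and every learning rule, we let the graphs depend on the
whole ground truth and on the missing pattern. We restrict only their condition
number $\kappa$. For bounded low-rank data with a substantial centered part,
sampled at a constant rate, the equilibria turn out to have rank at least of
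order $n/\kappa$. We also find the exact asymptotic size of the smallest
possible singular value tail (Theorem~\ref{thm:tail}), and we construct examples
that attain the rank bound up to a constant (Theorem~\ref{thm:example}). A rank
bound for arbitrary missing patterns is given in Theorem~\ref{thm:mask}. Changing
the graphs during training does not avoid these bounds, as long as the
accumulated regularization is infinite and the factors have a regular limit
(Theorem~\ref{thm:flow}). Our results concern equilibria and limits. They do not
exclude low-rank iterates at finite times.

Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:model}
defines the equilibria. Section~\ref{sec:theory} contains the lower bounds, and
Section~\ref{sec:examples} contains the examples. The two longer proofs are in
the appendix.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
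\subsubsection{Dirichlet energy in matrix completion}
Minimizing a Dirichlet energy subject to observed values is harmonic
interpolation \cite{zhu}. For matrices, row and column energies have been
combined with a nuclear norm \cite{kalofolias} or with a hard rank constraint
\cite{rao,loucheur}. Boyarski, Vedula and Bronstein \cite{boyarski} drop the
constraint and rely on DMF to keep the rank low. AIR \cite{air} also learns the
graphs. These last two papers are the closest to ours. Both support the low-rank
effect by singular value dynamics and experiments, and neither bounds the rank of
the limit.

\subsubsection{Deep matrix factorization}
Laurent and von Brecht \cite[Theorem~3]{laurent} prove the following. If $f$ is a
differentiable function of an $n\times n$ matrix and all hidden widths are at
least $n$, then $\nabla f(W_L\cdots W_1)=0$ at every local minimizer of
$f(W_L\cdots W_1)$. The use of conserved layer imbalances to keep gradient flow
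nondegenerate is developed in \cite{min}. In convex problems, a penalty that
vanishes at a non-integrable rate is known to select the limit \cite{attouch}.
Theorem~\ref{thm:flow} applies this principle to factorized dynamics and to
penalties whose shape varies in time.

\subsubsection{Rank of structured matrices}
The solution of a Sylvester equation with positive definite coefficients and a
low-rank right-hand side has geometrically decaying singular values \cite{bt}.
We study a Sylvester equation with a mask and prove bounds in the opposite
direction. We are not aware of earlier lower bounds of this kind. We borrow two
tools. Controlling all bounded low-rank matrices through the spectral norm of the
centered mask comes from deterministic matrix completion \cite{hss,foucart}.
Bounding the minimum rank of a random pattern by counting zero patterns comes
from \cite{rbg,hall}.

\subsection{Can a better Laplacian lower the rank?}
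Without regularization, a low-rank ground truth is itself a global minimizer. The
Dirichlet energy moves the solution away from it and creates a residual on the
observed entries. At equilibrium this residual must cancel the gradient of the
energy, whose rank is at most twice the rank of the solution. A matrix that is
spread over a random set of entries cannot have low rank. A good Laplacian must
therefore make its gradient small, or concentrate it on a few rows and columns.
We will see that both options require a large condition number.

\subsection{Notations}
The ground truth is $M\in\mathbb{R}^{n\times n}$ and the observed set is $\Omega$,
with indicator matrix $\one_\Omega$. The operator $P$ keeps the entries in
$\Omega$ and sets the others to zero, and $P^\perp=I-P$. We write $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise
maximum norms, and $\odot$ for the entrywise product. Let $H=I-\one\one^\top/n$.
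The doubly centered part of $X$ is $X^\circ=HXH$. The singular value tail is
\[
\tau_k(X)=\min_{\rank Y\le k}\|X-Y\|_F=\Big(\sum_{i>k}\sigma_i(X)^2\Big)^{1/2}.
\]
Splitting $A$ after its $j$-th singular value gives
\begin{equation}\label{eq:split}
|\ip{A}{B}|\le \sqrt{j}\,\|A\|_F\|B\|+\tau_j(A)\|B\|_F .
\end{equation}

\section{Equilibria of Laplacian Regularization}\label{sec:model}
\subsection{The model}
A Laplacian is a symmetric matrix with zero row sums and nonpositive off-diagonal
entries, whose negatives are the edge weights. The AIR objective is
\begin{equation}\label{eq:air}
\tfrac12\|P(X-M)\|_F^2+\lambda_r\tr(X^\top\widehat L_rX)
+\lambda_c\tr(X\widehat L_cX^\top),\qquad X=W_L\cdots W_1 .
\end{equation}
In \cite{air}, the weights of each Laplacian are
$\exp(S+S^\top)/(\one^\top\exp(S)\one)$, where $S$ is trainable and the
exponential is entrywise. Up to scale, this gives all graphs with positive
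weights. We allow arbitrary Laplacians.

Call a Laplacian $B$ \emph{$\kappa$-conditioned} if $B\succeq(\|B\|/\kappa)H$.
This holds if all its weights are within a factor $\kappa$ of each other, and it
holds for $B=0$. A pair $(L_r,L_c)$ is \emph{$\kappa$-admissible} if both members
are $\kappa$-conditioned and $\|L_r\|+\|L_c\|=1$. For such a pair put
$\D X=L_rX+XL_c$. The operator $\D$ is self-adjoint, and
\begin{equation}\label{eq:gap}
0\preceq\D\preceq I,\qquad \ip{X}{\D X}\ge\|X^\circ\|_F^2/\kappa .
\end{equation}
After normalization, the regularizer in \eqref{eq:air} is
$\frac\theta2\ip{X}{\D X}$, where
$\theta=2\lambda_r\|\widehat L_r\|+2\lambda_c\|\widehat L_c\|$. We call $X$ an
\emph{equilibrium} of strength $\theta\ge0$ if
\begin{equation}\label{eq:equil}
P^\perp\D X=0,\qquad P(X-M+\theta\,\D X)=0 .
\end{equation}
For $\theta>0$, this says that the gradient of \eqref{eq:air} in $X$ vanishes. By
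\cite{laurent}, it holds at every local minimizer in the factors, at any depth,
when the widths are at least $n$. For $\theta=0$, it says that $X$ has the least
energy among the matrices that fit the data. This case will describe regularizers
that vanish during training. Equilibria exist in both cases, since a nonnegative
quadratic attains its minimum on an affine space.

Let $\Eq(\kappa,\theta)$ be the set of equilibria of strength $\theta$ over
\emph{all} $\kappa$-admissible pairs. Define the critical rank
\[
k_*=\frac{n(1+\theta)}{\kappa+\theta}\in[n/\kappa,\,n].
\]

\subsection{Basic properties}
\begin{lem}\label{lem:basic}
Let $X\in\Eq(\kappa,\theta)$, $Z=\D X$ and $F=X+\theta Z-M$. Then $Z$ is supported
on $\Omega$, $F=P^\perp(X-M)$, and the following hold.
\begin{enumerate}
\item[(i)] $\ip{Z}{M}=\ip{X}{\D X}+\theta\|Z\|_F^2\ge(1+\theta)\|Z\|_F^2$.
\item[(ii)] $\tau_{2k}(Z)\le\tau_k(X)$ and
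$\tau_{2k+\rank M}(F)\le(1+\theta)\tau_k(X)$.
\item[(iii)] If $\Omega$ meets every row and column, then
$\|X\|_\infty\le\|M\|_\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
The first two claims restate \eqref{eq:equil}. They give $\ip{Z}{F}=0$, and (i)
follows because $\D^2\preceq\D$. If $\rank Y\le k$, then $\D Y$ and
$Y+\theta\D Y=(I+\theta L_r)Y+\theta YL_c$ have rank at most $2k$. Together with
$\|\D\|\le1$, this proves (ii).

For (iii), note that $\D$ is the Laplacian of the product graph on the entries, so
$Z_e=\sum_{e'}w_{ee'}(X_e-X_{e'})$ with $w_{ee'}\ge0$. Suppose the maximum of $X$
exceeds $\|M\|_\infty$ and is attained at $e$. Then $Z_e\ge0$, so
\eqref{eq:equil} forces $e\notin\Omega$ and $Z_e=0$. Hence all neighbors of $e$
also attain the maximum. One of $L_r,L_c$ is nonzero, and so its graph is
connected. Thus a whole row or column attains the maximum and is unobserved, a
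contradiction. The minimum is treated in the same way.
\end{proof}

\section{Theoretical Analysis of the Rank}\label{sec:theory}
We first treat an arbitrary missing pattern, then obtain a sharp bound for random
patterns, and finally pass to Laplacians that change during training.

\subsection{The missing pattern bounds the rank from below}
Define
\[
d=\min_{x,y\in\mathbb{R}^n}\|P(M-x\one^\top-\one y^\top)\|_F,\qquad
\rho=\min\{\|N\|:PN=PM\}.
\]
Thus $d$ measures the data left after removing row and column offsets, and $\rho$
is the least spectral norm of a completion.

\begin{thm}\label{thm:mask}
For any $M$ and $\Omega$ with $d>0$, every $X\in\Eq(\kappa,\theta)$ satisfies
\[
\rank X\ge\frac{1+\theta}{\kappa+\theta}\cdot\frac{d^2}{2\rho^2}.
\]
\end{thm}
\begin{proof}
Let $Q=\ip{Z}{M}$. The matrix $X-X^\circ$ has the form $x\one^\top+\one y^\top$,
and $PM=PX+\theta Z$. By Cauchy--Schwarz, \eqref{eq:gap} and
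Lemma~\ref{lem:basic}(i),
\[
d^2\le(\|X^\circ\|_F+\theta\|Z\|_F)^2
\le(\kappa+\theta)\big(\|X^\circ\|_F^2/\kappa+\theta\|Z\|_F^2\big)
\le(\kappa+\theta)Q .
\]
Let $N$ attain $\rho$. Since $Z$ is supported on $\Omega$ and
$\rank Z\le2\rank X$,
\[
Q^2=\ip{Z}{N}^2\le2\rank(X)\,\|Z\|_F^2\,\rho^2
\le\frac{2\rank(X)\,Q\rho^2}{1+\theta}.
\]
Divide by $Q>0$ and combine the two inequalities.
\end{proof}

The bound is already strong for very sparse patterns, such as bipartite Ramanujan
graphs of constant degree.

\begin{cor}
Let $M=uv^\top$ with $u,v\in\{\pm1\}^n$ orthogonal to $\one$. Suppose that every
row and column has $h$ observed entries, where $64\le h\le n/2$, and that
$\sigma:=\sigma_2(\one_\Omega)\le2\sqrt h$. Then every $X\in\Eq(\kappa,\theta)$
has rank at least $k_*/64$.
\end{cor}
\begin{proof}
The completion $M\odot(\one_\Omega-\frac hn\one\one^\top)/(1-\frac hn)$ gives
$\rho\le2\sigma\le4\sqrt h$. Let $A=x\one^\top+\one y^\top$, where we may take
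$x\perp\one$. Then $\|PA\|_F^2\ge(h-\sigma)(\|x\|^2+\|y\|^2)$ and
$|\ip{PM}{A}|\le\sigma\sqrt n(\|x\|+\|y\|)$. Projecting $PM$ onto the matrices
$PA$ therefore gives $d^2\ge nh-2\sigma^2n/(h-\sigma)\ge nh/2$. Now apply
Theorem~\ref{thm:mask}.
\end{proof}

The pattern matters. Suppose that a single proper patch $I_0\times J_0$ is
missing, both graphs are connected, and $\theta=0$. The error $E$ on the patch
then solves $(L_r)_{I_0I_0}E+E(L_c)_{J_0J_0}=-(\D M)_{I_0J_0}$. For low-rank $M$,
its singular values decay geometrically \cite{bt}. We next show that random
patterns allow no such decay before the index reaches the order of $k_*$.

\subsection{Random missing entries force a tail of known size}
Fix $p\in(0,1)$, put $q=1-p$, and let
$\Xi=(\one_\Omega-p\one\one^\top)/\sqrt{pq}$.

\begin{assump}\label{as:mask}
The set $\Omega$ meets every row and column, and $\|\Xi\|\le C_p\sqrt n$.
\end{assump}

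Here $C_p$ is a suitable constant that depends only on $p$. If entries are
observed independently with probability $p$, the assumption holds with
probability at least $1-2e^{-n}-2nq^n$. This follows from the standard bound
$O(\sqrt n)$, valid with probability $1-2e^{-n}$, on the norm of a matrix with
independent, centered, bounded entries \cite[Theorem~4.4.5]{vershynin}. Put
\[
\Gamma=\frac{\sqrt{pq}}{q+p\kappa+\theta}.
\]

\begin{thm}\label{thm:tail}
Fix $p\in(0,1)$, an integer $r\ge1$ and $c_0>0$. Let $\Omega$ satisfy
Assumption~\ref{as:mask}, and let $\rank M\le r$, $\|M\|_\infty\le1$ and
$\|M^\circ\|_F\ge c_0n$.
\begin{enumerate}
\item[(a)] There are $c,C>0$, depending only on $p,r,c_0$, such that for all
$\kappa\ge1$, $\theta\ge0$, $X\in\Eq(\kappa,\theta)$ and integers $1\le k\le k_*$,
\[
\tau_k(X)\ge\Big(1-C\eta\log\frac e\eta\Big)\,\Gamma\,\|M^\circ\|_F,
\qquad \eta=\sqrt{k/k_*}.
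\]
In particular, $\rank X\ge\lfloor ck_*\rfloor$.
\item[(b)] Suppose also that $M=M^\circ$. If $\kappa$ and $\theta$ are fixed and
$r\le k=o(n)$, then as $n\to\infty$, uniformly in $M$ and $\Omega$,
\[
\inf_{X\in\Eq(\kappa,\theta)}\tau_k(X)=(\Gamma+o(1))\,\|M\|_F .
\]
The upper bound is achieved by graphs with positive weights.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:tail}.
\end{proof}

The high rank thus persists when small singular values are discarded. For
example, take $\kappa=10$, $\theta=0$ and large $n$. The tail is then about
$6.3\%$ of $\|M^\circ\|_F$ or more when $30\%$ of the entries are missing, and
about $14.3\%$ or more when $80\%$ are missing. This holds even if $M$ has rank
one and the graphs are built from $M$ itself. Since $\|X-M\|_F\ge\tau_r(X)$, the
same figures bound the recovery error. Letting the strength $\theta$ tend to zero
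does not help, because $\Gamma$ increases as $\theta$ decreases.

\subsection{Adaptive Laplacians lead to the same equilibria}
Let $L_r(t)$ and $L_c(t)$ be continuous curves of Laplacians. They are not
normalized, and they may be produced by any rule that uses $M$, $\Omega$ and the
training history. Put $\Lambda(t)=\|L_r(t)\|+\|L_c(t)\|$, and let the factors
follow
\begin{equation}\label{eq:flow}
\dot W_l=-(W_L\cdots W_{l+1})^\top G\,(W_{l-1}\cdots W_1)^\top,\qquad
G=P(X-M)+L_r(t)X+XL_c(t).
\end{equation}
A tuple of factors is \emph{regular} if the differential of the product map is
surjective there.

\begin{thm}\label{thm:flow}
Suppose that both Laplacians are $\kappa$-conditioned for all large $t$, that
$\Lambda$ is bounded, and that $\int_0^\infty\Lambda=\infty$. If the factors
converge to a regular tuple, then their product converges to some
$X_\infty\in\Eq(\kappa,\theta)$ with $0\le\theta\le\limsup_t\Lambda(t)$.
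\end{thm}
\begin{proof}
We have $\dot X=-\K_tG$, where $\K_t$ is the differential of the product map
composed with its adjoint. By assumption $\K_t\to\K_\infty\succ0$. After shifting
time, we may assume that for all $t\ge0$ the Laplacians are $\kappa$-conditioned
and $cI\preceq\K_t\preceq CI$. Constants in this proof may depend on the
trajectory. Let $A(T)=\int_0^T\Lambda$.

The residual $R=P(X-M)$ satisfies
$\frac12\frac{d}{dt}\|R\|_F^2=-\ip{R}{\K_tG}\le-c\|R\|_F^2+C\Lambda\|R\|_F$.
Hence $\frac d{dt}\|R\|_F\le-c\|R\|_F+C\Lambda$ almost everywhere. Integration
gives $\int_0^T\|G\|_F\le C(1+A(T))$. Therefore
\[
\K_\infty\int_0^TG\,dt=X(0)-X(T)+\int_0^T(\K_\infty-\K_t)G\,dt=o(A(T)).
\]
Let $\bar L_r(T)=A(T)^{-1}\int_0^TL_r$, and define $\bar L_c(T)$ likewise. Since
$\K_\infty$ is invertible and $X(t)\to X_\infty$,
\begin{equation}\label{eq:avg}
\int_0^TR\,dt+A(T)\big(\bar L_r(T)X_\infty+X_\infty\bar L_c(T)\big)=o(A(T)).
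\end{equation}
Averaging the inequalities $B\succeq(\|B\|/\kappa)H$ shows that $\bar L_r(T)$ and
$\bar L_c(T)$ are $\kappa$-conditioned and that their norms sum to a number in
$[1/\kappa,1]$. Along some sequence $T\to\infty$, they therefore converge to
$\beta$ times a $\kappa$-admissible pair, with $\beta\in[1/\kappa,1]$, and
$A(T)/T\to\alpha\le\limsup\Lambda$. Let $\D$ be the operator of this pair.
Applying $P^\perp$ to \eqref{eq:avg} and dividing by $A(T)$ gives
$P^\perp\D X_\infty=0$. Dividing \eqref{eq:avg} by $T$ gives
$P(X_\infty-M)+\alpha\beta\D X_\infty=0$. This is \eqref{eq:equil} with
$\theta=\alpha\beta$.
\end{proof}

Theorems~\ref{thm:mask} and~\ref{thm:tail}(a) therefore apply to these limits.
Li et al.\ ask whether frozen Laplacians can replace adaptive ones
\cite[Section~5.1]{air}. Under the hypotheses above, the adaptive limit is an
equilibrium of one fixed pair, namely a limit of time averages.

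Regularity of the limit can be guaranteed by the initialization. Differentiation
shows that \eqref{eq:flow} conserves $B_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$.
Suppose that the factors are square, $B_1\succ0$, and $B_l\succeq0$ for $l\ge2$.
Then $\sigma_{\min}(W_l)^2\ge\lambda_{\min}(B_1)$ for all $l\ge2$ and all times,
so every limit is regular. These conditions hold at any depth if one takes an
invertible balanced initialization, of any scale, and multiplies $W_1$ by a number
arbitrarily close to but below $1$. Some such hypothesis is needed, since
factors that all start at zero stay there when $L\ge2$.

The condition $\int\Lambda=\infty$ is automatic when AIR is trained jointly by
gradient flow with $\lambda_r>0$ and $X$ stays bounded. Indeed, the row energy
$\mathcal R$ satisfies $|\partial\mathcal R/\partial S_{ij}|\le2\mathcal R\le
C\Lambda$. If $\Lambda$ were integrable, then $S$ would have a finite limit and
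the row Laplacian would have a nonzero limit, a contradiction. The same argument
rules out the exponential decay asserted in \cite[Corollary~1]{air}, unless all
rows coincide. This agrees with the known $1/t$ lower bound for softmax gradient
methods \cite{mei}.

\section{Examples}\label{sec:examples}
In this section entries are observed independently with a fixed probability
$p\in(0,1)$.

\subsection{The critical rank is attained}
Theorem~\ref{thm:tail}(b) shows that a large $\kappa$ can make the tail small. It
can also make the tail vanish exactly, as soon as the lower bound permits.

\begin{thm}\label{thm:example}
There is $C=C(p)$ with the following property. Let $n\ge24$ be divisible by $4$,
and let $\kappa\ge1$ and $\theta\ge0$. There is a matrix $M$, independent of
$\Omega$, with $\rank M=3$, $\|M\|_\infty\le1$ and $\|M^\circ\|_F\ge n/4$, such
that with probability at least $1-4ne^{-pn/32}$ some $\kappa$-admissible pair with
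positive weights has an equilibrium of strength $\theta$ and rank at most
$C\lceil k_*\rceil$.
\end{thm}
\begin{proof}
The construction is given in Appendix~\ref{app:example}.
\end{proof}

In the construction, $O(\lceil k_*\rceil)$ columns of high degree carry the whole
gradient of the energy. The two graphs are tuned so that their forces cancel
exactly on all other columns. For bounded $\theta$, it follows that a condition
number of order $n$ is necessary for bounded rank, and that it is sufficient for
some data.

\subsection{Binary data have linear rank for every condition number}
For other data no condition number suffices. This includes binary matrices, such
as the drug--target data used in \cite{air}.

\begin{prop}
There is $c=c(p)>0$ such that, for large $n$, the following holds with probability
at least $1-e^{-cn^2}$. If $M$ has entries in $\{0,1\}$, both values are observed,
both graphs are connected, and $\theta>0$, then every equilibrium has rank at
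least $cn$.
\end{prop}
\begin{proof}
Suppose the maximum of $X$ is at least $1$ and is attained at $e$. Then
$Z_e\ge0$, while \eqref{eq:equil} gives $Z_e\le0$. So all neighbors of $e$ attain
the maximum, and $X$ is constant by connectedness. Then $Z=0$ and $M$ is constant
on $\Omega$, a contradiction. Thus $X<1$ entrywise, and likewise $X>0$. It follows
that $Z=P(M-X)/\theta$ has support exactly $\Omega$.

By \cite{rbg}, $N$ polynomials of degree at most $2$ in $v$ variables have at
most $\binom{2N+v}{v}$ zero patterns. Apply this to the entries of $UV^\top$ with
$U,V\in\mathbb{R}^{n\times j}$. Matrices of rank at most $j$ then have at most
$(e(1+n/j))^{2nj}$ different supports. Each equals $\Omega$ with probability at
most $\max(p,q)^{n^2}$. For $j=\lfloor2cn\rfloor$ and small $c$, the product is at
most $e^{-cn^2}$. Outside this event, $2\rank X\ge\rank Z>2cn$.
\end{proof}

This proposition concerns the exact rank only. It gives no bound on the tail.

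\section{Conclusion}
For bounded low-rank data with a substantial centered part, sampled at a constant
rate, Laplacians of condition number $\kappa$ and strength $\theta$ force an
equilibrium rank of order at least $n(1+\theta)/(\kappa+\theta)$. Well below that
rank, the relative tail is asymptotically at least
$\sqrt{pq}/(q+p\kappa+\theta)$. Neither the order nor the constant can be
improved. A guarantee of bounded rank for AIR in this setting must therefore use
something outside our hypotheses, such as ill-conditioned graphs, early stopping,
a finite amount of accumulated regularization, or a singular limit of the factors.
We have not settled when an adaptive schedule can maintain a singular low-rank
limit from an exactly balanced invertible initialization, or from square Gaussian
factors.

\appendix
\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
Put $a=\sqrt{p/q}$. The entries of $\Xi$ equal $1/a$ on $\Omega$ and $-a$ off
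$\Omega$. Consequently
\begin{equation}\label{eq:xi}
Z=a\,\Xi\odot Z,\qquad F=-a^{-1}\Xi\odot F,\qquad
\Xi\odot\Xi=\one\one^\top+(a^{-1}-a)\Xi .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:gamma}
\Gamma^{-1}=a\kappa+a\theta+(1+\theta)/a .
\end{equation}
Let $\mathcal N$ be the set of matrices $N$ with $\rank N\le r$ and
$\|N\|_\infty\le4$. It contains $M$ and $M^\circ$.

\begin{lem}\label{lem:test}
Every $N\in\mathcal N$ satisfies $\|\Xi\odot N\|\le C\sqrt n$ and
$\|\Xi\odot N\|_F\le\|N\|_F+C\sqrt n$, where $C=C(p,r)$.
\end{lem}
\begin{proof}
Among the rows of $N$, choose a basis of the row space with maximal volume. By
Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Thus
\begin{equation}\label{eq:factor}
N=\sum_{l=1}^rx_ly_l^\top,\qquad\|x_l\|_\infty\le1,\quad
\|y_l\|_\infty\le\|N\|_\infty .
\end{equation}
Hence $\Xi\odot N=\sum_l\diag(x_l)\,\Xi\diag(y_l)$ has norm at most $4r\|\Xi\|$.
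By \eqref{eq:xi} and \eqref{eq:split},
\[
\|\Xi\odot N\|_F^2=\|N\|_F^2+(a^{-1}-a)\ip{N}{\Xi\odot N}
\le\|N\|_F^2+C\sqrt n\,\|N\|_F . \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (a)]
Write $m=\|M^\circ\|_F\le n$ and $\tau=\tau_k(X)$. We may assume that
$\tau\le\Gamma m$, so that $\tau\le Cn/(\kappa+\theta)$. Since
$1\le k\le k_*\le n$, we have $n^{-1/2}\le\sqrt{k/n}\le\eta\le1$.
Lemma~\ref{lem:basic} gives $\|X\|_F\le n$ and $\|F\|_F\le2n$. We will bound the
three terms in
\begin{equation}\label{eq:three}
m^2=\ip{M}{M^\circ}=\ip{X}{M^\circ}+\theta\ip{Z}{M^\circ}-\ip{F}{M^\circ}.
\end{equation}

\emph{Step 1: the matrix $Z$.} For $N\in\mathcal N$ we have
$\ip{Z}{N}=a\ip{Z}{\Xi\odot N}$. By \eqref{eq:split} with $j=2k$,
Lemma~\ref{lem:basic}(ii) and Lemma~\ref{lem:test},
\begin{equation}\label{eq:Z0}
|\ip{Z}{N}|\le a\tau\big(\|N\|_F+C\sqrt n\big)+C\sqrt{kn}\,\|Z\|_F .
\end{equation}
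Define $z$ by $\sqrt{kn}\,\|Z\|_F=zn^2/(\kappa+\theta)$. Taking $N=M$ and using
Lemma~\ref{lem:basic}(i) gives
\[
\frac{z^2}{\eta^2}\cdot\frac{n^2}{\kappa+\theta}=(1+\theta)\|Z\|_F^2
\le C(1+z)\frac{n^2}{\kappa+\theta}.
\]
As $\eta\le1$, it follows that $z\le C\eta$. Substituting into \eqref{eq:Z0},
\begin{equation}\label{eq:Z}
|\ip{Z}{N}|\le a\tau\|N\|_F+\frac{C\eta n^2}{\kappa+\theta}
\qquad\text{for all }N\in\mathcal N .
\end{equation}

\emph{Step 2: the matrix $F$.} Use \eqref{eq:xi}, then \eqref{eq:split} with
$j=2k+r$, and the same two lemmas. Since $(1+\theta)\tau\le Cn$,
\begin{equation}\label{eq:F}
|\ip{F}{M^\circ}|\le\frac{(1+\theta)\tau}{a}\big(m+C\sqrt n\big)+Cn\sqrt{kn}
\le\frac{(1+\theta)\tau m}{a}+C\eta n^2 .
\end{equation}

\emph{Step 3: the matrix $X$.} Let $N_t=e^{-tL_r}M^\circ e^{-tL_c}$. The heat
kernel of a Laplacian is a symmetric stochastic matrix. Hence $N_t\in\mathcal N$
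for all $t\ge0$, however the graphs depend on $\Omega$. Moreover,
$\dot N_t=-\D N_t$ and $N_t=N_t^\circ$, so \eqref{eq:gap} gives
$\|N_t\|_F\le e^{-t/\kappa}m$. With $T=\kappa\log(1/\eta)$, inequality
\eqref{eq:Z} yields
\begin{equation}\label{eq:X}
\ip{X}{M^\circ}=\ip{X}{N_T}+\int_0^T\ip{Z}{N_t}\,dt
\le\eta n^2+a\kappa\tau m+C\eta n^2\log(1/\eta).
\end{equation}

Insert \eqref{eq:Z}, \eqref{eq:F} and \eqref{eq:X} into \eqref{eq:three}. By
\eqref{eq:gamma}, we obtain
\[
m^2\le\tau m/\Gamma+Cn^2\eta\log(e/\eta).
\]
The tail bound follows because $m\ge c_0n$. The bound is positive when
$k\le ck_*$ with $c$ small, which gives the claim about the rank.
\end{proof}

\begin{proof}[Proof of part (b)]
The lower bound follows from (a). For the upper bound it suffices to take $k=r$.
Constants may now depend on $\kappa$ and $\theta$. Fix $\delta>0$, and apply
\eqref{eq:factor} to $M$. Group the rows according to the cell of a fine grid in
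$[-1,1]^r$ that contains $(x_1(i),\dots,x_r(i))$, and group the columns similarly
using the $y_l$. This gives at most $b=b(r,\delta)$ classes on each side, such
that $M$ varies by at most $\delta$ on each block. Let $\Pi_r$ and $\Pi_c$ be the
projections that average within classes. The matrix $\widetilde M=\Pi_rM\Pi_c$ is
doubly centered, lies in $\mathcal N$, and satisfies
$\|\widetilde M\|_F\le\|M\|_F$ and $\|M-\widetilde M\|_F\le\delta n$.

For $n>b$, the pair
\[
L_r=\tfrac12\big[(1-\kappa^{-1})(I-\Pi_r)+\kappa^{-1}H\big],\qquad
L_c=\tfrac12\big[(1-\kappa^{-1})(I-\Pi_c)+\kappa^{-1}H\big]
\]
is $\kappa$-admissible, has positive weights, and satisfies
$\D\widetilde M=\widetilde M/\kappa$. Put $V=\Xi\odot\widetilde M$. The matrices
$I-2L_r$ and $I-2L_c$ have rank at most $b$ and norm at most $1$. Therefore
$\|\D V-V\|_F\le\sqrt b\,\|V\|\le C\sqrt{bn}$.

Let $\widetilde X=\Gamma(a\kappa\widetilde M+V)$. Up to an error of Frobenius norm
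$C\sqrt{bn}$, we have $\D\widetilde X=\Gamma(a\widetilde M+V)$, and this matrix
vanishes off $\Omega$. By \eqref{eq:gamma}, $\widetilde X+\theta\D\widetilde X$
equals $\widetilde M$ on $\Omega$, up to an error of the same order. Let $X$ be an
equilibrium of this pair and let $E=X-\widetilde X$. Then
\[
\|P^\perp\D E\|_F\le\varepsilon,\qquad\|P(E+\theta\D E)\|_F\le\varepsilon,\qquad
\varepsilon:=C(\delta n+\sqrt{bn}).
\]
It follows that $\|PE\|_F\le\varepsilon+\theta\|\D E\|_F$ and
\[
\|\D E\|_F^2\le\ip{E}{\D E}
=\ip{E}{P^\perp\D E}+\ip{P(E+\theta\D E)}{\D E}-\theta\|P\D E\|_F^2
\le2\varepsilon\|E\|_F .
\]
Let $\bar E$ be the constant matrix with the same mean as $E$. Since
$L_r,L_c\succeq H/(2\kappa)$, we have $\|E-\bar E\|_F^2\le2\kappa\ip{E}{\D E}$.
Assumption~\ref{as:mask} gives $|\Omega|\ge pn^2/2$ for large $n$, so
$\|\bar E\|_F\le C\|P\bar E\|_F\le C(\|PE\|_F+\|E-\bar E\|_F)$. Together these
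bounds give $\|E\|_F^2\le C(\varepsilon^2+\varepsilon\|E\|_F)$, that is,
$\|E\|_F\le C\varepsilon$. By Lemma~\ref{lem:test},
\[
\tau_r(X)\le\Gamma\|V\|_F+\|E\|_F\le\Gamma\|M\|_F+C(\delta n+\sqrt{bn}).
\]
Divide by $\|M\|_F\ge c_0n$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}
Let $1\le s\le n/12$ be an integer, to be chosen at the end. We construct an
equilibrium that differs from $M$ in only $6s$ columns. Since \eqref{eq:equil} is
linear in $(X,M)$, we work with entries bounded by $2$ and halve both matrices
afterwards.

\emph{Step 1: the data.} Choose orthogonal vectors $u_0=\one$ and
$u_1,u_2\in\{\pm1\}^n$. Their sign patterns split the rows into four classes of
size $n/4$. Let $\Pi$ be the projection that averages within these classes. Split
the columns into six groups $J_g$ of size $s$, indexed by $g=(l,\pm)$ with
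$l\in\{0,1,2\}$, and two groups $O_1,O_2$ of equal size $\nu n$. Then
$\nu\in[\frac14,\frac12]$. Write $J=\bigcup_gJ_g$ and $O=O_1\cup O_2$.

Let the columns of $M$ equal $\pm2u_l$ on $J_{(l,\pm)}$ and $u_b$ on $O_b$, for
$b=1,2$. Then $\rank M=3$ and $\Pi M=M$. The columns of $M^\circ$ in $O_b$ equal
$u_b-v$ for a common vector $v$. Hence
$\|M^\circ\|_F^2\ge\nu n\|u_1-u_2\|^2/2\ge n^2/4$, as required before halving.

By the Chernoff bound, with probability at least $1-4ne^{-pn/32}$ at least a
fraction $p/2$ of each row class is observed in every column. Assume this from
now on.

\emph{Step 2: graphs whose forces cancel on $O$.} For a small absolute constant
$\delta\in(0,1]$, let $\mathcal C$ be the compact convex set of matrices $Y$ that
agree with $M$ on the columns in $O$ and satisfy $\|Y-M\|_\infty\le\delta$. Let
$\bar y_g$ be the average of the columns of $Y$ in $J_g$. For $b\in\{1,2\}$ and
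$b'=3-b$, consider
\[
\psi_b=\sum_gw_{b,g}(\bar y_g-u_b)-\nu(u_b-u_{b'}).
\]
When $Y=M$, take $w_{b,(b,+)}=8+\frac32\nu$, $w_{b,(b',-)}=1+\frac12\nu$, and the
other four coefficients equal to $1$. Then
\[
\psi_b=(14+3\nu)u_b-\nu u_{b'}-(13+2\nu)u_b-\nu(u_b-u_{b'})=u_b .
\]
For general $Y\in\mathcal C$, keep the three coefficients $w_{b,(l,-)}$ unchanged.
Choose the three coefficients $w_{b,(l,+)}$ so that $\Delta_b:=\psi_b-u_b$ is
orthogonal to $u_0,u_1,u_2$. After division by $n$, this is a $3\times3$ linear
system whose matrix is within $O(\delta)$ of $2I-e_b\one^\top$, which has
determinant $4$. We can therefore fix $\delta$ so that the solution is continuous
in $Y$, all $w_{b,g}$ lie in $[\frac12,10]$, and $\|\Delta_b\|_\infty\le\frac18$.

Let the column Laplacian $L_c$ have weight $w_{b,g}/s$ between each column of
$O_b$ and each column of $J_g$, and weight $1/n$ on all other pairs. Its weights
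are at least $1/n$ and its degrees are at most $11n/s$. Hence $L_c\succeq H$ and
$\|L_c\|\le22n/s$. Let the row Laplacian be
\[
L_r=B+\omega(I-\Pi),\qquad
B=H+\frac1n\sum_{b=1}^2\big(\Delta_bu_b^\top+u_b\Delta_b^\top\big),\qquad
\omega=\frac{144(1+\theta)n}{p\delta s}.
\]
The matrix $B$ is symmetric, $B\one=0$, and its off-diagonal entries lie in
$[-\frac3{2n},-\frac1{2n}]$. So $B$ is a Laplacian with
$\frac12H\preceq B\preceq\frac32H$. It follows that $L_r$ and $L_c$ have positive
weights and are $3\omega$-conditioned.

For a column in $O_b$, the corresponding column of $L_rY$ is
$Bu_b=u_b+\Delta_b=\psi_b$, and that of $YL_c$ is $-\psi_b$. Thus
\begin{equation}\label{eq:cancel}
L_rY+YL_c=0\quad\text{on all columns in }O .
\end{equation}
Let $\Lambda=\|L_r\|+\|L_c\|\ge\omega$, and let $\D_Y$ be the operator of the
normalized pair $(L_r,L_c)/\Lambda$.

\emph{Step 3: solving on $J$.} Define $X=\Phi(Y)$ by requiring that $X=M$ on the
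columns in $O$ and that \eqref{eq:equil}, with $\D=\D_Y$, holds at all entries of
the columns in $J$. This is a square linear system. Each unknown entry is adjacent
to prescribed entries. A maximum of $X$ above $2$ would therefore occur at an
unknown entry with $\D_YX>0$, which contradicts \eqref{eq:equil}. The same holds
for a minimum below $-2$, so $\|X\|_\infty\le2$. With zero data, this argument
shows that the system is nonsingular. Hence $\Phi$ is well defined and continuous.

We claim that $\Phi(\mathcal C)\subseteq\mathcal C$. Put $E=X-M$ and
$R=(BX+XL_c)/\omega$. Then
\[
\D_YX=\frac\omega\Lambda\big((I-\Pi)E+R\big),\qquad
\|R\|_\infty\le\frac{4(3/2+11n/s)}{\omega}\le\beta:=\frac{48n}{s\omega}.
\]
Fix a column in $J$ and a row class. Write $E_i$ and $R_i$ for the entries there,
and $\bar e$ for the mean of the $E_i$. With $\theta'=\theta\omega/\Lambda\le\theta$,
equation \eqref{eq:equil} becomes
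\[
E_i=\bar e-R_i\quad(i\text{ missing}),\qquad
E_i=\frac{\theta'}{1+\theta'}(\bar e-R_i)\quad(i\text{ observed}).
\]
Let $f\ge p/2$ be the observed fraction. Averaging over the class gives
$f|\bar e|/(1+\theta')\le\beta$. Therefore
$|E_i|\le|\bar e|+\beta\le3(1+\theta)\beta/p=\delta$, which proves the claim.

\emph{Step 4: the fixed point.} By Brouwer's theorem, $\Phi(X)=X$ for some
$X\in\mathcal C$. This matrix satisfies \eqref{eq:equil} with $\D=\D_X$. On $J$
this holds by the definition of $\Phi$, and on $O$ it holds by \eqref{eq:cancel}.
The matrix $X$ has at most $6s+2$ distinct columns, so $\rank X\le6s+2$.

Finally, put $C_1=432/(p\delta)$ and $s=\lceil C_1(1+\theta)n/\kappa\rceil$.
Suppose first that $s\le n/12$. Then $3\omega\le\kappa$, so the normalized pair is
$\kappa$-admissible. Also $\kappa\ge\theta$, so $s\le\lceil2C_1k_*\rceil$ and the
rank bound follows. Suppose next that $s>n/12$. Since $n\ge24$, we get
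$\kappa\le24C_1(1+\theta)$, and hence $k_*\ge n/(24C_1+1)$. In this case the
trivial bound $\rank X\le n$ suffices. We take the matrix of Step~1 with $s=1$ and
the pair $L_r=L_c=H/2$. \qed

\end{document}
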